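# Blind Resource Allocation in Few Batches: the Minimax Regret up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A budget is repeatedly split between $n$ resources with unknown concave returns, and only a noisy total is observed. We determine how the regret depends on the number of times the learner may consult the data. Suppose that the total return is bounded, the noise is subgaussian, and $T\ge n^2$ rounds are grouped into $M$ batches. Then, up to factors polylogarithmic in $T$, the minimax regret is
$$n^2\,(T/n^2)^{\gamma_M},\qquad \gamma_M=\frac{1}{2-(2/3)^{M-1}}.$$
The returns need not be smooth or strongly concave, and the optimum may lie on the boundary. Three batches give the exponent $9/14$. About $\log_{3/2}\log T$ batches match fully sequential policies up to logarithmic factors, however many resources there are. The upper bound extends to $m$ linear constraints at the cost of a factor $m^{7/2}$. We do not know how to implement the algorithm attaining it efficiently. For a single budget, a variant based on linear programs of polynomial size keeps the exponent $\gamma_M$, with a larger power of $n$.

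## 1 Introduction

### 1.1 Motivation: Allocating with Few Reviews

An advertiser who spreads a daily budget over several channels may see how many sales occurred without knowing which channel caused them. Achddou, Cappé and Garivier (2024) call this problem *blind resource allocation*. They study two direct search methods. One fixes its sample sizes in advance, and the other monitors every observation. They bound the regret of both by $T^{2/3}$, up to logarithms, and ask whether some other way of allocating samples can reach $\sqrt T$.

The comparison between these two methods raises a more basic question: what does planning in advance cost? Sales are reported late, and a change of plan often needs approval. A campaign is therefore run as a short sequence of plans separated by reviews. We look for the smallest regret achievable with a given number of plans, assuming only diminishing returns.

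### 1.2 Model

Allocations belong to
$$\mathcal D=\{x\in[0,1]^n: Ax=b\},\qquad A\in\mathbb R^{m\times n},\quad n\ge2,\quad m\ge1,$$
where every coordinate takes both values $0$ and $1$ on $\mathcal D$. Bounded linearly constrained domains are brought to this form by adding slack variables of zero cost, deleting constant coordinates and rescaling the others. Bounds on individual resources do not count in $m$. The main example is the simplex $\sum_i x_i=1$, for which $m=1$. We work with costs, the negatives of returns.

**Assumption 1.** The cost is $f(x)=\sum_{i=1}^n w_i(x_i)$, where each $w_i:[0,1]\to\mathbb R$ is continuous and convex, and $f(\mathcal D)\subset[0,1]$.

In round $t$, the learner plays $x(t)\in\mathcal D$, which generates $Y_t=f(x(t))+\xi_t$. The noise $\xi_t$ is centered and $1$-subgaussian given the past and all allocations chosen so far.

An *$M$-batch policy* divides the $T$ rounds into at most $M$ consecutive batches. When a batch starts, the policy fixes its length and all of its allocations, using the observations of earlier batches and fresh randomness. Writing $\Delta_g=g-\min_{\mathcal D}g$, the regret is
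$$R_T=\sum_{t=1}^T\Delta_f(x(t)).$$
We assume throughout that $T\ge n^2$.

### 1.3 Related Works

The bound of Achddou et al. (2024) applies to smooth, strongly convex costs with an interior minimizer, and does not require separability. Fontaine et al. (2020) treat separable returns when noisy derivatives are observed.

Without a limit on batches, regret of order $\sqrt T$, up to logarithms, is known for general convex costs (Agarwal et al., 2011; Bubeck et al., 2017). Bakhtiari et al. (2026) bring the dimension factor to the power $3/2$, even for adversarial costs. Rajaraman and Han (2026) show that it cannot be linear in general.

For finitely many arms, the optimal exponent with $M$ batches is $1/(2-2^{1-M})$ (Perchet et al., 2016; Gao et al., 2019). For linear costs, $O(\log\log T)$ batches suffice (Ruan et al., 2021). Feng et al. (2022) handle Lipschitz costs by partitioning the domain, which is expensive in high dimension.

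The closest work on convex costs is that of Duchi, Ruan and Yun (2018). They study the final optimization error after $M$ rounds of parallel queries. Their rates deteriorate with the dimension $d$, and they approach the sequential rate after order $d\log\log T$ rounds. We are not aware of an earlier characterization of the batched regret of blind resource allocation.

### 1.4 Contribution

Under Assumption 1, we determine the minimax regret on the simplex jointly in $n$, $T$ and $M$, up to logarithmic factors (Corollary 1). The exponent $\gamma_M$ does not depend on $n$. For $M\ge2$, it is larger than the exponent for finitely many arms. The lower bound allows batch lengths to depend on the data. The upper bound covers $m$ constraints with an extra factor $m^{7/2}$.

The main difficulty is that one batch must shrink the set of plausible allocations by a large factor. It must also certify that every allocation it keeps is good, because the next batch cannot be interrupted. Convexity bounds a cost only between points already examined, and the optimum may sit next to a steep rise. We show that $O(m)$ feasible moves suffice to certify a point. These moves can be chosen, for all points at once, so that their smoothed costs follow a linear model of dimension nearly linear in $n$.

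Section 2 describes the algorithm. Section 3 gives the results and the main steps of their proofs.

## 2 Algorithm

### 2.1 Description of the Algorithm

Let $\mathcal F_0$ be the set of costs that satisfy Assumption 1 and can be written as $v+\sum_i w_i(x_i)$, with $v\in\mathbb R$ and each $w_i:[0,1]\to[0,1]$ convex and $2nT$-Lipschitz. After a slight contraction of the domain, which adds at most $1$ to the regret, we may assume that $f\in\mathcal F_0$ (Appendix A.2). Set $L=\lceil12\log_2T\rceil$.

A *probe* is a pair $q=(x,y)\in\mathcal D^2$, and $y$ is its *target*. To play $q$ with step $\alpha\le1/2$, draw a standard Gaussian variable, clip it to $[-L,L]$ to get $\bar Z$, and play
$$x+\Lambda(y-x),\qquad \Lambda=\alpha(1+\bar Z/L).$$
This allocation is feasible, and $\mathbb E\Lambda=\alpha$. We write $\bar g(q)=\mathbb E\,g(x+\Lambda(y-x))$. Smoothing along a segment comes from the one-dimensional kernel of Bubeck et al. (2017).

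Given finite sets of *anchors* $S_1,\dots,S_n\subset[0,1]$, a probe is *anchored* if
$$\operatorname{dist}(x_i,S_i)\le2|y_i-x_i|\quad\text{for every } i.$$
Thus a coordinate may receive little smoothing only when it is close to an anchor.

The parameters are
$$\kappa=32m,\qquad H=3\cdot10^5\kappa^2mn^2L^5,\qquad \beta=(H/T)^{\gamma_M},$$
$$\varepsilon_j=\beta^{1-(2/3)^j},\qquad \alpha_j=\frac{\varepsilon_j}{12\kappa^2\varepsilon_{j-1}},\qquad N_j=\Big\lceil \frac{H\varepsilon_{j-1}}{\varepsilon_j^3}\Big\rceil .$$

> **Algorithm 1: Batched Segment Search**
>
> For $j=1,\dots,M-1$:
>
> 1. Pick any $h\in\mathcal F_{j-1}$. Build the anchors of Lemma 2 for $h$ and $\lambda=\kappa\varepsilon_{j-1}$.
> 2. Let $\mathcal Q_j$ be the set of anchored probes with both endpoints in $\{\Delta_h\le3\lambda\}$. Cut $[0,1]^{2n}$ into cubes of side $T^{-4}$. Form $\mathcal Q_j'$ by keeping one probe of $\mathcal Q_j$ from each cube that meets it.
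> 3. Play, with step $\alpha_j$, the $N_j$ probes of $\mathcal Q'_j$ given by Lemma 4. Compute the estimates $\hat f(q)$ of that lemma.
> 4. Set $\mathcal F_j=\{g\in\mathcal F_{j-1}:|\bar g(q)-\hat f(q)|\le\varepsilon_j/12\text{ for all }q\in\mathcal Q_j'\}$.
>
> In the last batch, play a minimizer of any $h\in\mathcal F_{M-1}$.

The algorithm stops after $T$ rounds. If $H\ge T$, or if some $\mathcal F_j$ is empty, it plays an arbitrary feasible point.

### 2.2 Illustration

The following heuristic explains the schedule. Take two resources, and suppose that the optimum lies in an interval on which the cost varies by $\varepsilon$. The cost may have a kink anywhere in that interval. Reaching accuracy $\varepsilon'$ in one batch then calls for $\varepsilon/\varepsilon'$ grid points, each sampled $\varepsilon'^{-2}$ times.

This batch has regret $\varepsilon^2/\varepsilon'^3$. Giving every batch the same regret $1/\beta$ leads to $\varepsilon'=\beta^{1/3}\varepsilon^{2/3}$, and hence to the following exponents.

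| Batches | 1 | 2 | 3 | 4 | $\infty$ |
|---|---|---|---|---|---|
| Blind resource allocation | $1$ | $3/4$ | $9/14$ | $27/46$ | $1/2$ |
| Finitely many arms | $1$ | $2/3$ | $4/7$ | $8/15$ | $1/2$ |

With $n$ resources, a grid would have $(\varepsilon/\varepsilon')^{n-1}$ points. Algorithm 1 instead multiplies the batch length by about $n^2$.

## 3 Regret Analysis

Let $M_T=1+\lceil\log_{3/2}\log T\rceil$. We have
$$\tfrac14(2/3)^{M-1}\le\gamma_M-\tfrac12\le\tfrac12(2/3)^{M-1},\tag{1}$$
so $(T/n^2)^{\gamma_M}\le\sqrt{eT}/n$ whenever $M\ge M_T$. The letters $C$ and $c_0$ denote positive absolute constants.

### 3.1 The Upper Bound

**Theorem 1.** *Under Assumption 1, for all $T\ge n^2$ and $M\ge1$, Algorithm 1 run with $\min(M,M_T)$ batches satisfies*
$$\mathbb E[R_T]\le C\,m^{7/2}(\log T)^3\;n^2(T/n^2)^{\gamma_M}.$$

#### 3.1.1 Elements of Proof

Say that points $y^1,\dots,y^k$ *bracket* $x$ if $\min_l y^l_i\le x_i\le\max_l y_i^l$ for every $i$. This is much weaker than having $x$ in their convex hull, but it suffices for separable costs.

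**Lemma 1.** *Let $g$ satisfy Assumption 1, and let $c$ be a minimizer of $g$.*

*(a) There are continuous convex functions $u_i:[0,1]\to[0,1]$ with $u_i(c_i)=0$ and $\Delta_g(x)=\sum_iu_i(x_i)$ on $\mathcal D$.*

*(b) If $y^1,\dots,y^k\in\mathcal D$ bracket $x\in\mathcal D$, then $\Delta_g(x)\le\sum_l\Delta_g(y^l)$.*

The next lemma is the main geometric step. Its number of targets does not depend on $n$, and its anchors do not depend on $x$.

**Lemma 2.** *For every $h\in\mathcal F_0$ and $\lambda>0$, there are anchors with $\sum_i|S_i|\le mnL$ and the following property. Every $x\in\mathcal D$ with $\Delta_h(x)\le\lambda$ is bracketed by at most $16m$ points $y\in\mathcal D$ for which $\Delta_h(y)\le3\lambda$ and $(x,y)$ is anchored.*

With few anchors, the mean costs of the probes are almost linear in a small number of parameters.

**Lemma 3.** *Fix anchors with $\sum_i|S_i|\le mnL$ and a step $\alpha\in[1/T,1/2]$. Put $K=17mnL^4/\alpha$. There is a known map $\phi$ from anchored probes to a Euclidean space of dimension at most $K$ such that each $g\in\mathcal F_0$ has a vector $\theta_g$ with*
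$$|\bar g(q)-\langle\theta_g,\phi(q)\rangle|\le1/T\quad\text{for all anchored }q.$$

These costs can therefore be estimated by least squares on an optimal design, as for misspecified linear bandits (Lattimore et al., 2020).

**Lemma 4.** *In the setting of Lemma 3, let $f\in\mathcal F_0$, let $\mathcal Q'$ be a nonempty set of at most $T^{8n}$ anchored probes, and let $4K\le N\le T$. One can choose in advance $N$ probes of $\mathcal Q'$ whose observations give estimates satisfying, with probability at least $1-T^{-2}$,*
$$\max_{q\in\mathcal Q'}|\hat f(q)-\bar f(q)|\le3\sqrt{nLK/N}-1/T.$$

Finally, any two costs that fit the data agree, up to a factor $\kappa$, on every gap larger than the current accuracy.

**Lemma 5.** *Suppose that $H<T$. For every $j$, all $g,g'\in\mathcal F_j$ and all $x\in\mathcal D$,*
$$\Delta_g(x)\le\kappa\max\{\Delta_{g'}(x),\varepsilon_j\}.$$

Hence, with high probability, *every* allocation of batch $j$ has gap at most $3\kappa^2\varepsilon_{j-1}$ on the contracted domain. Summing over batches gives Theorem 1. Appendices A to C contain the details.

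### 3.2 The Lower Bound

**Theorem 2.** *Let $\mathcal D$ be the simplex, $d=n-1$ and $T\ge n^2$, and let the noise be independent standard Gaussian. Fix any $M$-batch policy.*

*(a) Some cost satisfying Assumption 1 gives*
$$\mathbb E[R_T]\ge\max\Big\{\frac{d^2(T/d^2)^{\gamma_M}}{288M^4},\ \frac{d\sqrt T}{8}\Big\}.$$

*(b) Some convex cost $f:\mathcal D\to[0,1]$, not necessarily separable, gives*
$$\mathbb E[R_T]\ge\frac{T^{\gamma}}{18n(2M)^{2n}},\qquad\gamma=\frac1{2-(n/(n+1))^{M-1}}.$$

Use the first term in (a) when $M\le M_T$, and the second term with (1) otherwise. Together with Theorem 1, this gives our main result.

**Corollary 1.** *On the simplex, under Assumption 1 and for $T\ge n^2$, the minimax expected regret $R^\star$ of $M$-batch policies satisfies*
$$\frac{c_0}{(\log\log T)^4}\le\frac{R^\star}{n^2(T/n^2)^{\gamma_M}}\le C(\log T)^3 .$$

In particular, $M_T$ batches achieve regret $n\sqrt T(\log T)^{O(1)}$. Conversely, if $T\ge n^3$, such a regret forces $(2/3)^M\log T=O(\log\log T)$ by (1). The number of batches needed is therefore $(1+o(1))\log_{3/2}\log T$.

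Without separability, part (b) and the same computation show that at least $(1-o(1))\,n\log\log T$ batches are needed, for fixed $n$. Part (b) is a regret counterpart of the lower bound of Duchi et al. (2018), included for this comparison.

#### 3.2.1 Elements of Proof

We hide the minimizer behind $M$ nested perturbations, in the spirit of Duchi et al. (2018). Batch $j$ is planned before the location of the $j$-th perturbation is known. It thus places few samples where the next one could be detected.

To deal with adaptive lengths, we consider the first batch that exceeds a fixed threshold, as Gao et al. (2019) do. We hide an independent minimizer in each resource and change the measure one resource at a time. This yields the dependence on $n$. The proof is in Appendix D.

### 3.3 A Tractable Variant

Algorithm 1 handles exponentially many probes. On the simplex, polynomially many suffice if we accept a larger power of $n$.

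**Theorem 3.** *On the simplex, under Assumption 1 and for $T\ge n^2$, there is an $M$-batch policy with*
$$\mathbb E[R_T]\le Cn^{13/2}(\log T)^3\,T^{\gamma_M}.$$
*It uses a number of arithmetic operations, one-dimensional Gaussian integrals and linear programs that is polynomial in $T$. Each linear program has size polynomial in $T$.*

The proof, in Appendix E, recovers a separable function from its values on $n$ two-parameter families of points.

## 4 Conclusion

For blind allocation of one budget with diminishing returns, Corollary 1 gives the value of each additional review, up to logarithmic factors. Separability makes the number of useful reviews independent of the number of resources.

Our constants are large, and the result concerns rates. We leave open the optimal dependence on $m$, the exact logarithmic factors, and whether an efficient algorithm can attain the optimal dependence on $n$.

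---

# Supplementary Material

**Outline.** Appendix A proves the geometric lemmas, and Appendix B the statistical ones. Appendices C, D and E prove Theorems 1, 2 and 3.

## A Geometry of Separable Costs

### A.1 Proof of Lemma 1

For each $i$, choose a point of $\mathcal D$ with $x_i=0$ and a point with $x_i=1$. The average $o$ of these $2n$ points has all its coordinates in $[\frac1{2n},1-\frac1{2n}]$.

The affine constraints can thus be satisfied in the interior of the cube, so a Lagrange multiplier exists (Rockafellar, 1970, Theorem 28.2). That is, for some $\nu\in\mathbb R^m$, the point $c$ minimizes $\sum_iw_i(x_i)+\langle\nu,Ax-b\rangle$ over $[0,1]^n$. With $A_i$ the $i$-th column of $A$, set
$$u_i(s)=w_i(s)-w_i(c_i)+\langle\nu,A_i\rangle(s-c_i).$$
Then $u_i\ge0$ and $\sum_iu_i(x_i)=\Delta_g(x)$ on $\mathcal D$. Every $s\in[0,1]$ is the $i$-th coordinate of a feasible point, so $u_i\le1$. This proves (a).

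For (b), convexity and nonnegativity give $u_i(x_i)\le\max_lu_i(y_i^l)\le\sum_lu_i(y_i^l)$. Sum over $i$. ∎

### A.2 Reduction to $\mathcal F_0$

Whenever the algorithm selects $x$, play $\pi(x)=(1-1/T)x+o/T$. The coordinates of $\pi(x)$ are at distance at least $1/(2nT)$ from $0$ and $1$. On that range, a convex function from $[0,1]$ to $[0,1]$ is $2nT$-Lipschitz. Lemma 1(a) therefore gives $f\circ\pi\in\mathcal F_0$.

By convexity, $\min f\circ\pi\le\min f+1/T$. The regret for $f$ thus exceeds the regret for $f\circ\pi$ by at most $1$.

### A.3 Proof of Lemma 2

Let $c$ and $u_i$ be given by Lemma 1 for $h$, and let $P=\{x\in\mathcal D:\Delta_h(x)\le\lambda\}$.

**Rounding outwards.** Put in $S_i$ the point $c_i$ and the endpoints of the intervals
$$\{s\in[0,1]:u_i(s)\le2^k\lambda/n\},\qquad 0\le k\le\lceil\log_2n\rceil.$$
For $x\in P$, take the first of these intervals that contains $x_i$. Let $x_i^+$ be its endpoint on the same side of $c_i$ as $x_i$, with $x_i^+=c_i$ if $x_i=c_i$. Then $u_i(x_i^+)\le2u_i(x_i)+\lambda/n$.

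Let $B(x)$ be the coordinate box with opposite corners $c$ and $x^+$. It contains $x$, and
$$\Delta_h\le3\lambda\quad\text{on }B(x)\cap\mathcal D.\tag{2}$$

**Extreme targets.** For each $i$, take a point $z\in P$ that maximizes $z_i$, and take a vertex of the nonempty polytope
$$\{y\in B(z):Ay=b,\ y_i=z_i\}.$$
At most $m+1$ coordinates of this vertex are not at a bound of $B(z)$. Add these values to the corresponding anchor sets. Do the same for a point that minimizes $z_i$.

This produces $2n$ *extreme targets*. They have gap at most $3\lambda$ by (2), and all their coordinates are anchors. Any probe aimed at one of them, or at $c$, is therefore anchored. The total number of anchors is at most
$$n(2\lceil\log_2n\rceil+3)+2n(m+1)\le mnL.$$

**Grouping the coordinates.** Fix $x\in P$ and put $v_i=(x_i-c_i)A_i$, so that $\sum_iv_i=0$. The vectors $(\langle\nu,v_i\rangle)_{i\le n}$, for $\nu\in\mathbb R^m$, form a space $E$ of dimension at most $m$.

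We use an Auerbach basis of $E$, a standard device in $\ell_1$ sampling (see, e.g., Dasgupta et al., 2009). Choose a basis $(e^l)$ of unit $\ell_1$ vectors that maximizes the absolute determinant. By Cramer's rule, the coefficients of any $e\in E$ in this basis have modulus at most $\|e\|_1$. The weights $\tau_i=\sum_l|e_i^l|$ thus satisfy
$$\sum_i\tau_i\le m,\qquad|\langle\nu,v_i\rangle|\le\tau_i\sum_k|\langle\nu,v_k\rangle|\quad\text{for all }\nu.\tag{3}$$

Start from singletons, and merge two groups of coordinates whenever their combined weight is at most $1/8$. At the end, any two groups together weigh more than $1/8$, so there are at most $16m-1$ groups. Each group has weight at most $1/8$ or is a singleton.

For each group $G$, we construct a target $y$ with gap at most $3\lambda$ such that $(x,y)$ is anchored and $x_i$ lies between $c_i$ and $y_i$ for all $i\in G$. These targets, together with $c$, prove the lemma. For a singleton $\{i\}$, one of the two extreme targets of coordinate $i$ works.

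**Groups of weight at most $1/8$.** For $i\in G$, let
$$s_i=\min\Big\{2,\frac{x_i^+-c_i}{x_i-c_i}\Big\}\in[1,2],$$
with $s_i=1$ if $x_i=c_i$. By (3), $\sum_{i\in G}|\langle\nu,v_i\rangle|\le\frac17\sum_{k\notin G}|\langle\nu,v_k\rangle|$. Hence, for every $\nu$,
$$\Big|\Big\langle\nu,\sum_{i\in G}(s_i-\tfrac14)v_i\Big\rangle\Big|\le\frac14\sum_{k\notin G}|\langle\nu,v_k\rangle|.$$
The right side is the support function of the compact convex set $\{\sum_{k\notin G}a_kv_k:|a_k|\le1/4\}$. This set therefore contains $-\sum_{i\in G}(s_i-\frac14)v_i$.

It follows that there are $s_k\in[0,1/2]$, for $k\notin G$, with $\sum_{i=1}^n(s_i-\frac14)v_i=0$. Since $\sum_iv_i=0$, we get $\sum_is_iv_i=0$.

Set $y_i=c_i+s_i(x_i-c_i)$. Then $Ay=b$ and $y\in B(x)$, so (2) applies. For every $i$, either $y_i$ is an anchor or $|y_i-x_i|\ge|x_i-c_i|/2$. The probe $(x,y)$ is thus anchored. For $i\in G$, we have $s_i\ge1$, so $x_i$ lies between $c_i$ and $y_i$. ∎

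## B Estimation within a Batch

### B.1 Proof of Lemma 3

Write $g=v+\sum_iw_i$ as in the definition of $\mathcal F_0$, and extend each $w_i$ continuously to $\mathbb R$ by constants. Under an anchored probe, coordinate $i$ has the law of $\mu+s\bar Z$, where
$$\mu=x_i+\alpha(y_i-x_i),\qquad s=\alpha|y_i-x_i|/L.$$
An anchor $a\in S_i$ nearest to $x_i$ satisfies $|\mu-a|\le3Ls/\alpha$.

*Case $s<2^{-L}$.* Here $|\mu+s\bar Z-a|\le4LT2^{-L}$. Hence $\mathbb Ew_i(\mu+s\bar Z)$ is within $8nT^2L2^{-L}$ of $w_i(a)$.

*Case $s\ge2^{-L}$.* Choose $r\in\{2^{-1},\dots,2^{-L}\}$ with $r\le s<2r$. For a standard Gaussian $Z$, let $W(z)=\mathbb Ew_i(z+rZ)$ and $s'=\sqrt{s^2-r^2}\le2r$. Then
$$\mathbb Ew_i(\mu+sZ)=\mathbb EW(\mu+s'Z).$$
Replacing $Z$ by $\bar Z$ changes each side by at most $\mathbb P(|Z|>L)\le2^{-L}$. Moreover, $\mu+s'\bar Z$ stays within $7Lr/\alpha$ of $a$. Cut this interval into at most $15L/\alpha$ cells of length at most $r$.

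With $\mathrm{He}_L$ the Hermite polynomial of degree $L$,
$$|W^{(L)}(z)|=r^{-L}\big|\mathbb E[w_i(z+rZ)\mathrm{He}_L(Z)]\big|\le r^{-L}\sqrt{L!}.$$
On each cell, $W$ is therefore within $2^{-L}$ of its Taylor polynomial of degree $L-1$ at the midpoint. So $\mathbb Ew_i(\mu+s\bar Z)$ is within $3\cdot2^{-L}$ of a linear combination of these Taylor coefficients. The weights of the combination depend only on the probe.

Let $\theta_g$ list $v$, the values $w_i(a)$, and the Taylor coefficients for all anchors, scales and cells. Let $\phi(q)$ list the corresponding weights. The dimension is at most $1+mnL(1+15L^3/\alpha)\le K$. The total error is at most $8n^2T^2L2^{-L}\le8LT^{-9}\le1/T$. ∎

### B.2 Proof of Lemma 4

**The design.** We use the exchange method (Fedorov, 1972). Work in the span of $\phi(\mathcal Q')$, and start from probes $q_1,\dots,q_N$ for which $V=\sum_s\phi(q_s)\phi(q_s)^\top$ is invertible.

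Suppose that some $q\in\mathcal Q'$ has leverage $\phi(q)^\top V^{-1}\phi(q)>2K/N$. Add it to the list. The $N+1$ leverages with respect to the new matrix sum to at most $K$; remove the probe with the smallest one. The exchange multiplies $\det V$ by at least
$$(1+2K/N)(1-K/N)\ge1+K/(2N).\tag{4}$$
There are finitely many lists, so the process ends with all leverages at most $2K/N$.

**The estimates.** Let $Y_s$ be the observation for $q_s$. Put
$$\omega_s=\phi(q)^\top V^{-1}\phi(q_s),\qquad\hat f(q)=\sum_s\omega_sY_s.$$
Then $\sum_s\omega_s\phi(q_s)=\phi(q)$ and $\sum_s\omega_s^2\le2K/N$. By Lemma 3 and the Cauchy–Schwarz inequality,
$$\Big|\sum_s\omega_s\bar f(q_s)-\bar f(q)\Big|\le\frac{1+\sqrt{2K}}T.$$

Now consider $\sum_s\omega_s(Y_s-\bar f(q_s))$. Bound the moment generating function of the noise conditionally on the steps $\Lambda$, and then apply Hoeffding's lemma to these independent steps. The sum is subgaussian with variance proxy $\frac54\sum_s\omega_s^2$. Its modulus thus exceeds $\sqrt{5nLK/N}$ with probability at most $2e^{-nL}$.

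A union bound over $\mathcal Q'$ gives failure probability at most $2T^{8n}e^{-nL}\le T^{-2}$. Finally, $N\le T$ and $nL\ge48$ imply
$$\sqrt{5nLK/N}+(2+\sqrt{2K})/T\le3\sqrt{nLK/N}.\qquad∎$$

## C Regret Analysis of Algorithm 1

### C.1 Proof of Lemma 5

The claim holds for $j=0$, since $\varepsilon_0=1$. Assume it for $j-1$. Write $\varepsilon=\varepsilon_{j-1}$, $\varepsilon'=\varepsilon_j$ and $\alpha=\alpha_j$, and let $h$ be the function picked in batch $j$.

Let $q=(x,y)\in\mathcal Q_j$ and $g\in\mathcal F_{j-1}$. The induction hypothesis gives $\Delta_g(y)\le3\kappa^2\varepsilon$. By convexity,
$$g(x+\alpha(y-x))\le\bar g(q)\le g(x)+\alpha\Delta_g(y)\le g(x)+\varepsilon'/4.\tag{5}$$
Within a cube of side $T^{-4}$, the function $\bar g$ varies by at most $2n^2T^{-3}\le1/T$. Since $\varepsilon'\ge\beta\ge H/T$, all $g,g'\in\mathcal F_j$ satisfy
$$|\bar g-\bar g'|\le\varepsilon'/6+2/T\le\varepsilon'/4\quad\text{on }\mathcal Q_j.\tag{6}$$
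Combining (5) and (6) gives
$$g(x+\alpha(y-x))\le g'(x)+\varepsilon'/2\quad\text{for }(x,y)\in\mathcal Q_j.\tag{7}$$

If $\Delta_{g'}(x)\le\varepsilon$, then $\Delta_h(x)\le\kappa\varepsilon$ by induction. Lemma 2 then supplies at most $\kappa/2$ targets $y$ that bracket $x$ and satisfy $(x,y)\in\mathcal Q_j$.

Apply this first to a minimizer of $g'$. Inequality (7) gives $\min g\le\min g'+\varepsilon'/2$. By symmetry, $|\min g-\min g'|\le\varepsilon'/2$.

Now take any $x$ with $\Delta_{g'}(x)\le\varepsilon$. The points $x+\alpha(y-x)$ also bracket $x$. By (7), each has $\Delta_g$ at most $\Delta_{g'}(x)+\varepsilon'$. Lemma 1(b) yields
$$\Delta_g(x)\le\frac\kappa2\big(\Delta_{g'}(x)+\varepsilon'\big)\le\kappa\max\{\Delta_{g'}(x),\varepsilon'\}.$$
If instead $\Delta_{g'}(x)>\varepsilon$, the induction hypothesis already gives $\Delta_g(x)\le\kappa\Delta_{g'}(x)$. ∎

### C.2 Proof of Theorem 1

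By (1), it suffices to treat $M\le M_T$. Write $\gamma=\gamma_M$. If $H\ge T$, then $R_T\le T\le H^{1-\gamma}T^\gamma$, and (8) below holds. Suppose therefore that $H<T$.

The schedule satisfies
$$\varepsilon_j^3=\beta\varepsilon_{j-1}^2,\qquad N_j=\Big\lceil\frac H{\beta\varepsilon_{j-1}}\Big\rceil,\qquad T\varepsilon_{M-1}=\frac H\beta=H^{1-\gamma}T^\gamma.$$
It follows that $N_j\le T$ and $1/T\le\alpha_j\le1/2$. With $K=17mnL^4/\alpha_j$, the choice of $H$ gives $N_j\ge36^2nLK/\varepsilon_j^2$. So Lemma 4 applies to each completed batch, conditionally on the past, with error at most $\varepsilon_j/12$.

With probability at least $1-M/T^2$, the true cost thus belongs to every $\mathcal F_j$. Work on this event.

The allocations of batch $j<M$ lie in the convex set $\{\Delta_h\le3\kappa\varepsilon_{j-1}\}$. By Lemma 5, this batch costs at most $3\kappa^2\varepsilon_{j-1}N_j\le6\kappa^2H/\beta$. The last batch costs at most $\kappa\varepsilon_{M-1}T=\kappa H/\beta$.

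Adding the contraction and the failure event,
$$\mathbb E[R_T]\le6\kappa^2MH^{1-\gamma}T^\gamma+1+M/T.\tag{8}$$
Since $\gamma\ge1/2$, we have $H^{1-\gamma}\le Cm^{3/2}L^{5/2}n^{2-2\gamma}$. Also $M\le M_T\le C\sqrt{\log T}$. The theorem follows. ∎

## D Proof of the Lower Bound

### D.1 The Random Cost

Split the first $d$ coordinates into $k$ blocks of size $p$. Take $(k,p)=(d,1)$ for part (a) and $(k,p)=(1,d)$ for part (b). In this appendix, $\|\cdot\|$ is the supremum norm, and
$$\vartheta=\frac{p+1}{p+2},\qquad\gamma=\frac1{2-\vartheta^{M-1}},\qquad\beta=(d^2/T)^\gamma,\qquad\rho_j=\beta^{1-\vartheta^j},\qquad r_j=\frac{\rho_j}{2M}.$$
The sequence $\rho_j$ decreases from $1$, and $\rho_j^{p+2}=\beta\rho_{j-1}^{p+1}$.

Let $U_1,\dots,U_M$ be independent and uniform on $[-1,1]^p$. Starting from $z_0=(\frac12,\dots,\frac12)$ and $v_0=0$, define
$$z_j=z_{j-1}+r_{j-1}U_j,\qquad v_j=v_{j-1}+r_{j-1},$$
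$$\psi_j(u)=\max_{0\le l\le j}\Big\{v_l+\Big(1-\frac l{2M}\Big)\|u-z_l\|\Big\}.$$
For $l\ge j$, we have $\|z_l-z_j\|\le v_l-v_j\le Mr_j$. Therefore all $z_l$ lie in $[0,1]^p$, and
$$\psi_M(z_M)=v_M,\qquad\psi_M(u)\ge v_M+\tfrac12\|u-z_M\|.$$
For $l>j$, the $l$-th term of the maximum exceeds the $j$-th by at most $2Mr_j-\|u-z_j\|/(2M)$. Hence
$$0\le\psi_M(u)-\psi_j(u)\le\rho_j\,\mathbf 1\{\|u-z_j\|\le4M^2r_j\}.\tag{9}$$

Draw an independent copy $\psi_M^i$ for each block. Let $u^i(x)$ be $d$ times the $i$-th block of $x$, and put
$$f(x)=\frac1{3d}\sum_{i=1}^k\psi_M^i(u^i(x)).$$
This cost is convex, and it is separable when $p=1$. It takes values in $[0,1]$, because $0\le\psi_M(u)\le\frac32+\|u\|$.

All blocks can be minimized at once, with the last resource receiving the remaining budget. So
$$\Delta_f(x)\ge\frac1{6d}\sum_{i=1}^k\|u^i(x)-z_M^i\|.\tag{10}$$

### D.2 The First Long Batch

Set $R=d^2/(M(2M)^{2p}\beta)$, and call batch $j$ *long* if its length is at least $R/\rho_{j-1}$. These thresholds sum to at most $MR/\rho_{M-1}\le T$, so some batch is long. Let $J$ be the first.

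Fix a block and drop its index. Let $\bar u$ be the average of $u(x(t))$ over batch $J$, and let
$$\mathcal E=\{\|\bar u-z_M\|\ge r_{J-1}/2\}.$$
Let $\mathbb P$ be the law of the experiment. Let $\mathbb Q$ be the law obtained when, in this block only, the observations of each batch $j$ are generated with $\psi_j$ in place of $\psi_M$.

Under $\mathbb Q$, the variable $U_j$ is independent of the collection formed by the lengths and allocations of batches $1,\dots,j$ and the other $U_l$. This collection determines whether $J=j$ and whether $J>j$. Conditioning on it gives $\mathbb Q(\mathcal E^c,J=j)\le2^{-p}\,\mathbb Q(J=j)$. Thus $\mathbb Q(\mathcal E)\ge1/2$.

Restrict both laws to the random cost, the randomness of the policy, and the observations made before batch $J$. These determine $\mathcal E$. By (9) and the same conditioning, a round of a batch $j<J$ contributes on average at most
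$$\frac{\rho_j^2}{18d^2}\Big(\frac{4M^2r_j}{r_{j-1}}\Big)^p=\frac{(2M)^{2p}\beta\rho_{j-1}}{18d^2}$$
to $\mathrm{KL}(\mathbb Q,\mathbb P)$. Such a batch has fewer than $R/\rho_{j-1}$ rounds. The chain rule thus gives $\mathrm{KL}(\mathbb Q,\mathbb P)\le1/18$, and Pinsker's inequality gives $\mathbb P(\mathcal E)\ge1/3$.

On $\mathcal E$, by convexity of the norm, this block's term in (10), summed over batch $J$, is at least
$$\frac1{6d}\cdot\frac R{\rho_{J-1}}\cdot\frac{r_{J-1}}2=\frac R{24dM}.$$
Summing over blocks, the expected regret under the random cost is at least
$$\frac{kR}{72dM}=\frac{kd\,(T/d^2)^\gamma}{18(2M)^{2p+2}}.$$
Some realization of the cost has at least this expected regret. The choice $(k,p)=(d,1)$ gives the first term of (a). The choice $(k,p)=(1,d)$ gives (b), since $d^{1-2\gamma}\ge1/n$.

### D.3 The Second Term of (a)

This is Assouad's argument. For $\sigma\in\{0,1\}^d$, let
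$$f_\sigma(x)=\frac1{3\sqrt T}\sum_{i\le d}|dx_i-\sigma_i|.$$
This cost satisfies Assumption 1 and has minimum $0$. Flipping $\sigma_i$ changes it by at most $1/(3\sqrt T)$. The two resulting experiments are therefore within $1/18$ in divergence, and within $1/6$ in total variation.

Since $|u|+|u-1|\ge1$, the two expectations of $|dx_i(t)-\sigma_i|$ sum to at least $5/6$. Averaging over $\sigma$ gives regret at least $\frac5{36}d\sqrt T\ge d\sqrt T/8$. ∎

## E The Tractable Variant

Run Algorithm 1 with the parameters for $m=n$. Multiply $H$ by $4n^2$, and divide the threshold in Step 4 by $2n$. Drop the condition $g(\mathcal D)\subset[0,1]$ from the definition of $\mathcal F_0$. Lemmas 1(b) and 3 do not use this condition. The case $j=0$ of Lemma 5 still holds, since $\Delta_g\le n\le\kappa$.

**Targets.** Take $2n$ points of $P=\{\Delta_h\le\lambda\}$ that minimize and maximize each coordinate. Make all their coordinates anchors. There are at most $2n^2$ anchors, every probe aimed at a target is anchored, and the targets bracket all of $P$.

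Let $\Pi$ be the intersection of the simplex with the bounding box of $P$. By Lemma 1(a), $\Delta_h\le n\lambda$ on $\Pi$.

**Starting points.** To *pack* a block of consecutive coordinates, set them to their lower bounds in the box. Then raise them to their upper bounds, from left to right, until their original sum is restored.

For $x\in\Pi$, let $a^k$ be obtained by packing $\{1,\dots,k-1\}$ and $\{k+1,\dots,n\}$. Let $b^k$ be obtained by packing $\{1,\dots,k\}$ and $\{k+1,\dots,n\}$. For any separable function $\Phi$, the contributions of the packed blocks cancel, so
$$\Phi(x)=\sum_{k=1}^n\Phi(a^k)-\sum_{k=1}^{n-1}\Phi(b^k).\tag{11}$$
Each $b^k$ is itself a point of type $a^k$. Such a point is a $2$-Lipschitz function of $(x_k,\sum_{i<k}x_i)$ in the supremum norm.

Use only probes that start at these points and end at a target. They admit a $T^{-4}$-net $\mathcal Q'_j$ of size at most $8n^2T^8\le T^{8n}$.

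**Regret.** The argument for (6) gives $|\bar g-\bar g'|\le\varepsilon_j/(8n)$ on these probes. For a fixed target $y$, the function $x\mapsto\bar g(x,y)-\bar g'(x,y)$ is separable. By (11), inequality (6) therefore holds for every starting point in $\Pi$, and the proof of Lemma 5 goes through.

On the event that $f$ is never discarded, the allocations of batch $j$ have gap at most $n\kappa^2\varepsilon_{j-1}$. So (8) holds with an extra factor $n$. Here $\kappa=32n$ and $H=O(n^7L^5)$, which gives the bound of Theorem 3.

**Computation.** Interpolating the components of $f$ linearly on a grid of mesh $T^{-4}$ changes $f$ by at most $1/T$. By the margin $1/T$ in Lemma 4, this interpolant also passes every test on the event of that lemma. We may thus search for $h$ among such piecewise linear functions, and play an arbitrary point if there is none.

This search is a linear program of polynomial size, as are the searches for a minimizer and for the targets. The coefficients of these programs, and the features $\phi$, are Gaussian integrals of piecewise polynomials.

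For the design, start from a basis chosen greedily by largest Gram–Schmidt residual, and complete it arbitrarily to $N$ probes. If the span has dimension $K'\le K$, the determinant of this basis is within a factor $K'!$ of the largest possible. By the Cauchy–Binet formula, $\det V$ starts within a factor $N^{K'}(K'!)^2\le N^{3K}$ of its maximum. By (4), at most $12N\log N$ exchanges occur. ∎
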